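# The Adaptive Momentum Inspired by Quadratic Optimization Accelerates Globally

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive stochastic heavy ball method (ASHB) of Sun, Ling, Shi, Li and Wang computes its momentum from the last two gradients and iterates. Its authors stated an unaccelerated rate and asked whether acceleration can be proved. We prove it for the unmodified method. On every smooth strongly convex function with a Lipschitz Hessian, and from every starting point, ASHB with exact gradients reaches accuracy $\epsilon$ in $\mathcal O(\sqrt\kappa\log(1/\epsilon))$ iterations plus an explicit term independent of $\epsilon$, where $\kappa$ is the condition number. Only the smoothness constant is needed to set the parameters. The bound is dimension-free and allows the momentum cap to be removed. It extends to stochastic gradients of bounded variance, up to a noise floor. We also show that, contrary to the original convergence theorem, this floor need not vanish with the learning rate.

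## 1 Introduction

Many learning tasks reduce to the finite-sum problem
$$\min_{x\in\mathbb R^d}\ f(x):=\frac1N\sum_{i=1}^N f_i(x).\tag{1}$$
Given an estimate $g^k$ of $\nabla f(x^k)$, the heavy ball (HB) method [2] takes the step
$$x^{k+1}=x^k-\gamma g^k+\beta_k(x^k-x^{k-1}).\tag{2}$$
For a quadratic with spectrum in $[\nu,L]$ and $\gamma\le1/L$, the best constant momentum is $(1-\sqrt{\gamma\nu})^2$. Since $\nu$ is rarely known, Sun et al. [1] replace it by a secant quotient:
$$\beta_{k+1}=\min\left\{1-\delta,\ \left(1-\sqrt{\gamma\frac{\|g^k-g^{k-1}\|}{\|x^k-x^{k-1}\|}}\right)^{2}\right\}.\tag{3}$$
The resulting method is ASHB. For twice differentiable, $\nu$-strongly convex $f$ and $\|g^k\|\le R$, Theorem 1 of [1] bounds the expected error after $K$ steps by
$$(1-2\gamma\nu)^K\|x^1-x^*\|^2+C_1\gamma,\qquad C_1=\frac{(1+3\delta)R^2}{2\delta^3\nu}.\tag{4}$$

The exponent $\gamma\nu$ is that of gradient descent, whereas (3) was designed to give $\sqrt{\gamma\nu}$. The motivation in [1] studies the secant quotient along HB with constant momentum, so it does not cover the feedback between (2) and (3). The conclusion of [1] leaves this question open:

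*Does the rule (3) accelerate the heavy ball method?*

### 1.1 Contributions

We show that it does. Let $\gamma\le1/(100L)$ and $0\le\delta\le1/10$, and put
$$\lambda:=\frac{\gamma\nu}{\sqrt{\gamma\nu}+\delta}.$$
Then $\lambda\ge\sqrt{\gamma\nu}/2$ whenever $\delta\le\sqrt{\gamma\nu}$, and in particular when $\delta=0$.

- For objectives with a Lipschitz Hessian, we prove a global, non-asymptotic, last-iterate bound with exponent of order $\lambda$ (Theorem 1). This order is sharp for every $\delta$ in the range above (Lemma 1). Bounded gradients are not assumed, and no constant blows up as $\delta\to0$.
- Without second derivatives, ASHB still converges globally up to a noise floor. With exact gradients, twice differentiability at the minimizer already gives an asymptotic exponent of order $\lambda$ (Theorem 2).
- The term $C_1\gamma$ in (4) is incorrect. On a scalar least-squares problem satisfying all the assumptions of [1], the error of ASHB stays bounded away from zero as $\gamma\to0$ (Theorem 3).

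### 1.2 Additional Related Works

**Heavy ball.** With constant parameters, HB accelerates on quadratics and near a nondegenerate minimizer [2]. Goujaud, Taylor and Dieuleveut [3] proved that every constant tuning based on $\nu$ and $L$ is either unaccelerated on some quadratic or cycles on some smooth strongly convex function. This obstruction persists for Lipschitz Hessians.

Orvieto [4] obtains global acceleration by also tuning the parameters to the Hessian's Lipschitz constant $M$ and the initial gap $\Delta$. His complexity is $\mathcal O\big(\sqrt\kappa\,(1+M^2\Delta/(\nu L^2))^{1/4}\log(1/\epsilon)\big)$. ASHB uses none of $\nu,M,\Delta$, and our coefficient of $\log(1/\epsilon)$ is $\mathcal O(\sqrt\kappa)$ for all $M$ and $\Delta$. At moderate accuracy his bound can be smaller than ours.

**Nesterov's acceleration.** Nesterov's method has the optimal dependence $\sqrt\kappa$ when $\nu$ is known [5]. Malitsky and Mishchenko [6] proposed estimating $\nu$ by secant quotients as a heuristic. Cavalcanti, Lessard and Wilson [7] use the running minimum of these quotients. They prove an unaccelerated global rate, and local acceleration under conditions on the spectrum and the starting point. The recent restart-free methods [8, 9] accelerate globally without knowing $\nu$ and without Hessian regularity, but they use function values. Our subject is the plain recursion (2)–(3), which performs no tests and evaluates no function values.

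**Other adaptive momentum.** Saab et al. [10] estimate Polyak's parameters from differences of gradients and iterates and give a global linear rate. Hu et al. [11] adapt the parameters from residual ratios. Goujaud et al. [12] obtain an optimal adaptive HB method for quadratics when $\min f$ is known. We are not aware of an earlier accelerated guarantee for (3), even on quadratics.

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $t^\pm=\max\{\pm t,0\}$. The minimizer is $x^*$, and $f^*=f(x^*)$, $\Delta=f(x^1)-f^*$, $\kappa=L/\nu$. The letters $c,C$ denote positive absolute constants that may change from line to line. Constants in $\mathcal O(\cdot)$ are also absolute.

## 2 Motivation and Algorithms

We use the method of [1] with an arbitrary starting point.

> **Algorithm 1 (ASHB [1]).**
> **Require:** $\gamma>0$, $\delta\ge0$.
> **Initialization:** $x^0=x^1$, $\beta_1=\beta_2=0$.
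> **For** $k=1,2,\dots$: obtain $g^k$, compute $x^{k+1}$ by (2), and, if $k\ge2$, compute $\beta_{k+1}$ by (3).

If $x^k=x^{k-1}$ for some $k\ge2$, we read the quotient as $+\infty$, so that $\beta_{k+1}=1-\delta$. Theorems 1 and 2 hold for any other value in $[0,1]$ as well.

A scalar quadratic shows the best rate one can hope for.

**Lemma 1.** *Let $f(x)=\nu x^2/2$, $\gamma\nu\le1/100$ and $0\le\delta\le1/10$. With exact gradients, ASHB satisfies $|x^K|\ge(1-3\lambda)^{K-1}|x^1|$.*

In higher dimensions the secant quotient can far exceed $\nu$, and we do not try to show that it converges to $\nu$. To explain the idea used instead, let $f$ be quadratic. Put $H=\gamma\nabla^2f$ and $y=\gamma\nabla f(x)$, and let $d$ be the last step. The rule applies the friction $1-\beta\approx2s$, where $s^2=\|Hd\|/\|d\|$. Two uses of the Cauchy–Schwarz inequality give
$$s\,|\langle y,Hd\rangle|\le\langle y,Hy\rangle^{1/2}\,\|Hd\|.$$
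For a scalar oscillator, this inequality says that the damping is at most critical. Here it holds for the whole system, provided that we measure the system by the energy $\|Hd\|^2+\langle y,Hy\rangle$.

In discrete time there is a further obstacle: an abrupt change of $\beta_k$ can increase this energy. We show that neighboring steps compensate for every such increase, except when the iterate almost stops. We then show that between two stops the method loses more energy than the stops can create.

Some ingredients are classical. Our discrete energy is the quadratic invariant of the Störmer–Verlet scheme [13], applied to the gradient sequence. Such modified energies were used for HB with constant parameters in [4, 14]. Comparing kinetic and potential energy through a cross term is the usual virial argument for damped oscillators.

## 3 Convergence Analysis

We use the following assumptions.

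**Assumption 1:** $\mathbb E[g^k\mid g^1,\dots,g^{k-1}]=\nabla f(x^k)$ and $\mathbb E\|g^k-\nabla f(x^k)\|^2\le\sigma^2$.

**Assumption 2:** $f$ is $\nu$-strongly convex and $\nabla f$ is $L$-Lipschitz.

**Assumption 3:** $f$ is twice differentiable and $\nabla^2f$ is $M$-Lipschitz.

The starting point is deterministic. Except in Theorem 3, the parameters satisfy
$$0<\gamma\le\frac1{100L},\qquad0\le\delta\le\frac1{10}.\tag{5}$$

### 3.1 Convergence of ASHB

**Theorem 1 (Global acceleration).** *Let Assumptions 1, 2, 3 and condition (5) hold. Then, for every $K\ge1$,*
$$\mathbb Ef(x^K)-f^*\le C\kappa^2\Delta\exp\Big(\frac{CM^2\Delta}{\nu^3}-c\lambda K\Big)+\frac{C\sigma^2}{\nu}\Big(1+\frac{e^{-c\gamma\nu K}}{(\gamma\nu)^3}\Big).$$

Multiplying by $2/\nu$ gives a bound on $\mathbb E\|x^K-x^*\|^2$. Take $\gamma=1/(100L)$ and $\delta=0$, or any $\delta\le\sqrt{\gamma\nu}$. With exact gradients, an error $\epsilon\le\Delta/2$ is reached after
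$$K=\mathcal O\Big(\sqrt\kappa\,\Big[\frac{M^2\Delta}{\nu^3}+\log\frac{\kappa\Delta}{\epsilon}\Big]\Big)$$
iterations. The same count holds in expectation when the batch is large enough that $\sigma^2\le c\nu\epsilon/\kappa^3$. For quadratics $M=0$, and there is no condition on spectral gaps or on the starting point.

Less regularity suffices for the next result.

**Theorem 2 (Strong convexity case).** *Let Assumptions 1, 2 and condition (5) hold.*

*(a) For every $K\ge1$,*
$$\mathbb Ef(x^K)-f^*\le C(1-\gamma\nu/7)^K\Delta+C\sigma^2/\nu.$$

*(b) If the gradients are exact and $f$ is twice differentiable at $x^*$, then from every starting point*
$$\limsup_{K\to\infty}\|x^K-x^*\|^{1/K}\le e^{-c\lambda}.$$

Part (b) covers every objective allowed in Theorem 1 of [1].

### 3.2 The Noise Floor of ASHB

The floor $\sigma^2/\nu$ above does not decrease with $\gamma$. This is a property of the method.

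**Theorem 3 (Persistent bias).** *Fix $0<\delta\le1/10$ and $N=\lceil100/\delta^2\rceil$. In (1), take*
$$f_i(x)=\tfrac12\big(x+1/N-\mathbf 1_{\{i=1\}}\big)^2,\qquad x\in\mathbb R,$$
*so that $\nu=L=1$ and $x^*=0$. Run ASHB from $x^1=0$, with one independent uniform sample per step. For every $0<\gamma\le\delta^2/3$, we have $\sup_k|g^k|\le3$ and*
$$\limsup_{K\to\infty}\mathbb E|x^K-x^*|\ge\delta/N.$$

For small $\gamma$ this contradicts (4), whether the error is measured by the distance or by its square. The argument in [1] moves $\beta_k$ outside expectations, although $\beta_k$ is correlated with the past noise. By rescaling the example, for each fixed $\delta>0$ the floor $\sigma^2/\nu$ is sharp up to a factor depending only on $\delta$. The use of a rare large gradient follows the counterexample of Reddi, Kale and Kumar for Adam [15].

All proofs are in the appendices.

## 4 Concluding Remarks

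The secant momentum of [1] accelerates HB globally, beyond quadratics, and without knowledge of $\nu$. With noisy gradients the same feedback can create a bias that a smaller learning rate does not remove. We have not optimized the constants, and our proof gives a small value of $c$. Three questions remain. 1) Does Theorem 1 hold for all $\gamma\le1/L$? 2) Can the term $M^2\Delta/\nu^3$ and the factor $(\gamma\nu)^{-3}$ be reduced? 3) Does evaluating both gradients in (3) on the same batch give a floor that vanishes with $\gamma$?

## Appendix A. Technical Lemmas

Assumption 2 and (5) hold throughout this appendix. Put $q=\gamma\nu$ and $\mu=\sqrt q+\delta\le0.2$, so that $\lambda=q/\mu\in[q,\sqrt q]$. Define
$$d_k=x^k-x^{k-1},\quad u_k=\|d_k\|,\quad y_k=\gamma g^k,\quad w_k=y_k-y_{k-1},\quad e_k=y_k-\gamma\nabla f(x^k),$$
with $y_0=y_1$ and $e_0=e_1$. Let $\varepsilon_k=1-\beta_k\in[0,1]$. Then $d_{k+1}=\beta_kd_k-y_k$, and when $u_k>0$,
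$$\varepsilon_{k+1}=\max\{\delta,\,2s_k-s_k^2\},\qquad s_k:=(\|w_k\|/u_k)^{1/2}.\tag{6}$$

The first lemma concerns the usual mechanical energy and its dissipation,
$$\Phi_k=2\gamma(f(x^k)-f^*)+u_k^2,\qquad A_k=(1-\beta_k^2)u_k^2+\|y_k\|^2.$$
Since $\beta_kd_k=d_{k+1}+y_k$, we have
$$u_k^2\le2A_k+2u_{k+1}^2,\qquad\varepsilon_ku_k^2\le A_k.\tag{7}$$

**Lemma 2.** *Let $\rho=1-q/7$ and $1\le m\le n$. On every sample path,*
$$\Phi_n\le C\rho^{n-m}\Phi_m+\frac Cq\sum_{k=m-1}^n\rho^{n-k}\|e_k\|^2,\tag{8}$$
$$\sum_{k=1}^{n-1}A_k\le C\gamma\Delta+\frac Cq\sum_{k=1}^n\|e_k\|^2.\tag{9}$$
*Under Assumption 1, moreover,*
$$\mathbb E\Phi_n\le C\rho^{n-m}\mathbb E\Phi_m+C\gamma^2\sigma^2/q.\tag{10}$$

**Proof.** Let $p_k=2\langle w_k,d_k\rangle$ and $\xi_k=\|e_k\|+\|e_{k-1}\|$. Smoothness gives $\|w_k\|\le u_k/100+\xi_k$, so $|p_k|\le0.03u_k^2+100\xi_k^2$. We claim that
$$p_k\le\tfrac14A_k+\tfrac14\varepsilon_{k+1}u_{k+1}^2+C\xi_k^2.\tag{11}$$
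This is trivial if $u_k=0$. If $s_k\le1/9$, then $\varepsilon_{k+1}\ge17s_k^2$, so $p_k\le2s_k^2u_k^2\le\frac2{17}\varepsilon_{k+1}u_k^2$ and (7) applies. If $s_k>1/9$, then $u_k/81<u_k/100+\xi_k$, so $u_k\le C\xi_k$. This proves (11).

Strong convexity gives
$$2\gamma(f(x^{k+1})-f(x^k))\le2\langle y_k+w_{k+1}-e_{k+1},d_{k+1}\rangle-qu_{k+1}^2.$$
Expanding $\|d_{k+1}+y_k\|^2=\beta_k^2u_k^2$ gives $2\langle y_k,d_{k+1}\rangle=u_k^2-A_k-u_{k+1}^2$. Hence
$$\Phi_{k+1}-p_{k+1}\le\Phi_k-A_k-qu_{k+1}^2-2\langle e_{k+1},d_{k+1}\rangle.$$
Set $\Psi_k=\Phi_k-p_k-\varepsilon_ku_k^2/4$. Then $\Psi_1=2\gamma\Delta$ and
$$0.7\Phi_k-100\xi_k^2\le\Psi_k\le1.03\Phi_k+100\xi_k^2.$$
By (7) and (11),
$$\Psi_{k+1}\le\Psi_k-\tfrac12A_k-qu_{k+1}^2-2\langle e_{k+1},d_{k+1}\rangle+C\xi_k^2.\tag{12}$$
We also have
$$-\tfrac q2u_{k+1}^2-2\langle e_{k+1},d_{k+1}\rangle\le2\|e_{k+1}\|^2/q.\tag{13}$$
Summing (12) and using (13) proves (9).

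Next, $2\nu(f-f^*)\le\|\nabla f\|^2$ and (7) give
$$q\Phi_k\le\|y_k-e_k\|^2+qu_k^2\le3A_k+2qu_{k+1}^2+2\|e_k\|^2.\tag{14}$$
Thus $\frac12A_k+\frac q2u_{k+1}^2\ge\frac q7\Psi_k-C\xi_k^2$, and (12) becomes
$$\Psi_{k+1}\le\rho\Psi_k-\tfrac q2u_{k+1}^2-2\langle e_{k+1},d_{k+1}\rangle+C\xi_k^2.$$
Iterating this with (13) proves (8). Under Assumption 1, the iterates are square integrable by induction, and $\mathbb E\langle e_{k+1},d_{k+1}\rangle=0$ because $d_{k+1}$ is determined by $g^1,\dots,g^k$. Taking expectations before iterating proves (10). ∎

The remaining lemmas are deterministic. Let $H_0,H_1,\dots$ be any symmetric matrices with spectra in $[q,1/100]$. Define
$$v_k=H_kd_k,\quad z_k=H_ky_k,\quad a_k=\|v_k\|,\quad P_k=\langle y_k,z_k\rangle^{1/2},\quad r_k=\|w_k-v_k\|,$$
$$E_k=a_k^2-\langle v_k,z_k\rangle+P_k^2.$$
The spectral bounds imply
$$qu_k\le a_k\le u_k/100,\qquad\sqrt q\,\|y_k\|\le P_k\le\|y_k\|/10,\qquad\|z_k\|\le P_k/10,$$
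$$0.9975\max\{a_k^2,P_k^2\}\le E_k\le1.05(a_k^2+P_k^2).$$
With the first inequality in (14), they give
$$\Phi_k\le CE_k/q^2+2\|e_k\|^2/q.\tag{15}$$

Call $k$ *reliable* if $r_k<a_k/100$. For reliable $k$, (6) gives
$$0.99\frac{a_k}{u_k}\le s_k^2\le1.01\frac{a_k}{u_k},\qquad\max\Big\{\frac\mu2,\ 1.8\sqrt{\frac{a_k}{u_k}}\Big\}\le\varepsilon_{k+1}\le0.2.\tag{16}$$
Call $k$ a *stall* if $3u_k\le\|y_k\|$. Finally, fix $B>0$ and measure the departure from a noiseless quadratic by
$$\eta_k=\|H_k-H_{k-1}\|/q+r_k/B.$$

**Lemma 3.** *There is an absolute constant $\eta_*\in(0,1)$ with the following property. Suppose that $2\le m<n$, $E_m\ge B^2$, $\sum_{k=m-1}^n\eta_k\le\eta_*$, and*
$$E_k\ge(1-10^{-4})E_m\qquad(m\le k\le n).$$
*Then $E_n\le1.01E_m$ and $n-m\le C/\lambda$.*

**Proof.** Rescale all vectors and $B$ so that $E_m=1$. Then $r_k\le\eta_k$. By induction on $n$, we may assume that $E_k\le1.01$ for $m\le k<n$, so $a_k,P_k\le1.01$ for these $k$. Put $\zeta_k=\eta_{k-1}+\eta_k+\eta_{k+1}$. The implied constants below do not depend on $\eta_*$, which is chosen sufficiently small at the end.

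*Step 1: one-step relations.* Let $m\le k<n$. Apply $H_k$ to the identities
$$d_{k+1}=\beta_kd_k-y_k,\qquad\beta_{k-1}d_{k-1}=d_k+y_k-w_k.$$
Since $q\|h\|\le\|H_kh\|$ for every vector $h$, we obtain
$$v_{k+1}=\beta_kv_k-z_k+\mathcal O(\eta_{k+1}),\qquad\beta_{k-1}v_{k-1}=v_k-H_kv_k+z_k+\mathcal O(\eta_k).\tag{17}$$
Define $t_k=(1+\beta_k)a_k^2-\langle v_k,z_k\rangle$ and $T_k=\varepsilon_kt_k$. Then
$$E_{k+1}=E_k-T_k+\mathcal O(\eta_{k+1}).\tag{18}$$

To see this, write $Q_H(v,y)=\|v\|^2-\langle v,Hy\rangle+\langle y,Hy\rangle$ and $v'=\beta_kv_k-z_k$. Expansion gives $Q_{H_k}(v',y_k+v')=E_k-T_k$. The pair $(v_{k+1},y_{k+1})$ differs from $(v',y_k+v')$ by $\mathcal O(\eta_{k+1})$, and $Q_{H_k}^{1/2}$ is a norm bounded by an absolute multiple of the Euclidean norm. Finally, replacing $H_k$ by $H_{k+1}$ changes $Q_{H_k}(v,y)$ by at most
$$\eta_{k+1}q(\|v\|\|y\|+\|y\|^2)\le C\eta_{k+1}Q_{H_k}(v,y).$$
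This proves (18).

Eliminating $z_k$ with each relation in (17) gives
$$t_k=a_k^2+\langle v_k,v_{k+1}\rangle+\mathcal O(\eta_{k+1}),\tag{19}$$
$$t_k\ge(1.99+\beta_k)a_k^2-\beta_{k-1}\langle v_k,v_{k-1}\rangle-\mathcal O(\eta_k).\tag{20}$$
Moreover,
$$T_k\ge-3\cdot10^{-4}-\mathcal O(\zeta_k).\tag{21}$$
Indeed, if $k-1$ is reliable, then $\varepsilon_k\le0.2$ and $t_k\ge1.8a_k^2-0.101a_k\ge-0.101^2/7.2$. Otherwise $a_{k-1}\le100\eta_{k-1}$, and (20) applies.

*Step 2: dissipation away from stalls.* If $k\in[m,n-2]$ is not a stall, we claim that
$$\tfrac12T_k^++\tfrac12T_{k+1}^+-T_{k+1}^-\ge\tfrac1{11}\varepsilon_{k+1}a_k^2-\mathcal O(\zeta_k).\tag{22}$$
Let $C_0$ be a large absolute constant. If $a_k\le C_0\zeta_k$, then $T_{k+1}\ge-\mathcal O(\zeta_k)$ by (20), and (22) follows. Assume now that $a_k>C_0\zeta_k$. Then $k$ is reliable, so $\beta_{k+1}\ge0.8$. With $\chi=\langle v_k,v_{k+1}\rangle$, (20) gives
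$$t_{k+1}\ge2.79a_{k+1}^2-\beta_k\chi-\mathcal O(\zeta_k).\tag{23}$$
If $a_{k+1}\ge a_k/2$, this yields $t_{k+1}\ge0.1975a_k^2-\mathcal O(\zeta_k)$, which proves (22).

Suppose that $a_{k+1}<a_k/2$. Adding the two relations in (17), and taking $C_0$ large, gives
$$\beta_{k-1}a_{k-1}\ge(0.99+\beta_k)a_k-a_{k+1}-\mathcal O(\zeta_k)\ge(0.48+\beta_k)a_k.$$
So $k-1$ is also reliable. Hence $\beta_k\ge0.8$ and $\beta_{k-1}a_{k-1}\ge1.28a_k$. Because $k$ is not a stall,
$$\beta_{k-1}u_{k-1}\le u_k+\|y_k\|+\|w_k\|\le4.02u_k.$$
Now (16) gives $s_{k-1}\ge s_k/2$. Both $s_{k-1}$ and $s_k$ are below $1$, so (6) gives $\varepsilon_k\ge\varepsilon_{k+1}/2$. We apply (19) and (23), omitting errors $\mathcal O(\zeta_k)$:

- If $\chi\le0$, then $t_k\ge a_k^2/2$ and $t_{k+1}\ge0$. The left side of (22) is at least $\varepsilon_{k+1}a_k^2/8$.
- If $\chi>0$, then $t_k\ge a_k^2$ and $t_{k+1}\ge-a_k^2/11$. The left side of (22) is at least $(\frac14-\frac1{11})\varepsilon_{k+1}a_k^2$.

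This proves (22).

Suppose that $m<n'\le n$ and that $[m,n'-2]$ contains at most one stall. Let $D$ be the sum of $\varepsilon_{k+1}a_k^2$ over the indices in $[m,n'-2]$ that are not stalls, and sum (22) over these indices. Each $T_k^+$ receives weight at most one. At most two of $T_m^-,\dots,T_{n'-1}^-$ are left out, and (21) bounds them. By (18),
$$E_{n'}+D/11\le1+6\cdot10^{-4}+\mathcal O(\eta_*).$$
Since $E_{n'}\ge1-10^{-4}$, we conclude that
$$D\le0.008,\qquad E_{n'}\le1.01.\tag{24}$$

*Step 3: a virial inequality.* Let $I=\{i+1,\dots,j-1\}\subseteq[m+1,n-2]$ be nonempty and free of stalls. Put $J=|I|$ and $V=\sum_{k\in I}a_k$. Let $Y\ge1$ bound $\|y_k\|$ for $i\le k<j$. We claim that
$$0.79J\le2.1Y+(4+\delta Y)V.\tag{25}$$

For $k\in I$, we have $E_k\le1.05(10^{-4}+0.09)u_k^2$, so $u_k\ge1$. Thus $s_k^2\le0.01+\eta_*$ and $\beta_{k+1}\ge0.8$. Let $G_k=\beta_k\langle y_{k-1},v_k\rangle$. From (17) and $y_k-y_{k-1}=v_k+\mathcal O(\eta_k)$,
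$$\beta_{k+1}P_k^2=G_k-G_{k+1}+\beta_ka_k^2-\varepsilon_{k+1}\beta_k\langle y_k,v_k\rangle+\mathcal O(Y\zeta_k).$$
The inequality of Section 2 now enters. We have $|\langle y_k,v_k\rangle|\le P_k\sqrt{a_ku_k}$ and $\varepsilon_{k+1}\le\delta+2s_k$, so
$$\varepsilon_{k+1}|\langle y_k,v_k\rangle|\le\delta Ya_k+2P_k\sqrt{a_k\|w_k\|}\le(\delta Y+2.02)a_k+\mathcal O(\eta_k).$$
Also $P_k^2\ge E_k-a_k^2-0.1a_kP_k\ge0.9999-1.111a_k$. Therefore
$$0.79\le G_k-G_{k+1}+(4+\delta Y)a_k+\mathcal O(Y\zeta_k).$$
Summing over $I$ and using $|G_{i+1}|,|G_j|\le1.01Y$ proves (25).

*Step 4: there is at most one stall in $[m,n-1]$.* Otherwise, let $i<j$ be the first two, and let $Y=\max_{i\le k<j}\|y_k\|$. Then $u_i\le Y/3$, and $E_i\ge0.9999$ forces $Y\ge1$. From
$$3u_j\le\|y_j\|\le Y+u_j/100+\eta_*$$
we get $u_j\le0.34Y$. If $j=i+1$, then $u_j\ge\|y_i\|-u_i\ge2Y/3$, which is impossible. So $j\ge i+2$, and we define $I,J,V$ as in Step 3.

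Put $\pi_k=\prod_{l=k+1}^{j-1}\beta_l$ and $S=\sum_{k=i}^{j-1}\pi_k\ge1+\pi_{i-1}$. Unrolling the recursion gives
$$d_j=\pi_{i-1}d_i-\sum_{k=i}^{j-1}\pi_ky_k.$$
The vectors $y_i,\dots,y_{j-1}$ lie within $V+\eta_*$ of one another, and one of them has norm $Y$. Hence
$$S(Y-V-\eta_*)\le u_j+\pi_{i-1}u_i\le0.34SY,$$
which gives $Y\le1.6V$.

Apply (24) with $n'=j+1$. Since $\varepsilon_{k+1}\ge\delta$ on $I$,
$$\delta YV\le1.6\,\delta J\sum_{k\in I}a_k^2\le0.0128J.$$
So (25) yields $0.777J\le7.36V$, and thus $V\ge J/10$.

For $k\in I$, we have $u_k\le u_i+JY\le2.25JV$. We also have
$$\varepsilon_{k+1}a_k^2\ge1.8\,a_k^{5/2}u_k^{-1/2}-\mathcal O(\eta_k).$$
This follows from (16) if $k$ is reliable, and from $a_k\le100\eta_k$ and $u_k\ge1$ otherwise. Jensen's inequality now gives
$$D\ge\frac{1.8\,J(V/J)^{5/2}}{\sqrt{2.25JV}}-\mathcal O(\eta_*)=1.2\Big(\frac VJ\Big)^2-\mathcal O(\eta_*)\ge0.012-\mathcal O(\eta_*).$$
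This contradicts (24).

*Step 5: conclusion.* By Step 4, (24) holds with $n'=n$. In particular $E_n\le1.01$. For any block $I$ as in Step 3, separate the reliable and unreliable indices. By (16) and (24),
$$\sum_{k\in I}a_k^2\le0.016/\mu+\mathcal O(\eta_*)\le1/\mu.$$
Thus $V\le\sqrt{J/\mu}$. Take $Y=1.01/\sqrt q$ in (25). Since $4+\delta Y\le4\mu/\sqrt q$, we obtain
$$0.79J\le2.2/\lambda+4\sqrt{J/\lambda},$$
so $J\le C/\lambda$. The interval $[m+1,n-2]$ consists of at most two such blocks and one stall. Hence $n-m\le C/\lambda$. ∎

**Lemma 4.** *If $2\le m\le n$ and $E_k\ge B^2$ for all $k\in[m,n]$, then*
$$E_n\le CE_m\exp\Big(-c\lambda(n-m)+C\sum_{k=m-1}^n\eta_k\Big).$$

**Proof.** For $m\le k<n$, the recursion gives
$$a_{k+1}\le(1+\eta_{k+1})(a_k+P_k),\qquad P_{k+1}\le(1+\eta_{k+1})P_k+a_{k+1}+r_{k+1}.$$
As $r_{k+1}\le\eta_{k+1}\sqrt{E_k}$, it follows that $E_{k+1}\le Ce^{2\eta_{k+1}}E_k$.

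Divide $[m,n]$ into consecutive epochs. An epoch starting at $i$ ends at the first $j>i$ for which one of the following holds, and the next epoch starts at $j$:

1. $E_j<(1-10^{-4})E_i$;
2. $\sum_{k=i-1}^j\eta_k>\eta_*$;
3. $j=n$.

Lemma 3, applied to $[i,j-1]$ when $j>i+1$, shows that $j-i\le C/\lambda$ and $E_{j-1}\le1.01E_i$. Hence $E_j\le Ce^{2\eta_j}E_i$, and there are at least $c\lambda(n-m)$ epochs.

Each index belongs to at most three of the intervals $[i-1,j]$. So at most $1+3\eta_*^{-1}\sum_{k=m-1}^n\eta_k$ epochs fail condition 1. Multiplying the ratios $E_j/E_i$ over all epochs proves the lemma. ∎

## Appendix B. Proof of Lemma 1

Assume that $x^1\ne0$. Let $\beta=\min\{1-\delta,(1-\sqrt q)^2\}$ and $b=1-\beta+q$. Then
$$1\ge b\ge\max\{2\sqrt q,\delta\}\ge2\mu/3.$$
The polynomial $t^2-bt+q$ therefore has real roots, and its smaller root satisfies $q\le t\le2q/b\le3\lambda$.

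The increasing map $z\mapsto1+\beta-q-\beta/z$ fixes $1-t$ and sends $[1-t,1-q]$ into itself. The ratio $x^{k+1}/x^k$ equals $1-q$ for $k=1,2$. By induction, for $k\ge3$ the preceding steps are nonzero, $\beta_k=\beta$, and the ratio is the image of the previous ratio under this map. So every ratio is at least $1-3\lambda$. ∎

## Appendix C. Proof of Theorem 1

For $K\le5$ the result follows from (10) with $m=1$. Otherwise let $n=\lceil K/2\rceil$ and $\Lambda=M^2\Delta/\nu^3$. Choose
$$H_k=\gamma\int_0^1\nabla^2f(x^{k-1}+td_k)\,dt\quad(k\ge1),\qquad H_0=H_1.$$
Then $r_k=\|e_k-e_{k-1}\|$, and $\|H_k-H_{k-1}\|\le\gamma M(u_k+u_{k-1})/2$ for $k\ge2$.

Fix a sample path, and put
$$Z=\sum_{k=1}^{n+2}\|e_k\|^2,\qquad B^2=\min_{2\le k\le n}E_k.$$
We claim that, for a sufficiently large absolute constant $C_*$,
$$B^2\le\frac{C_*Z}{nq^2}+C(\gamma L)^2\gamma\Delta\,e^{C\Lambda-c\lambda n}.\tag{26}$$
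To prove this we may assume that $B^2>C_*Z/(nq^2)$. In particular $B>0$.

We first bound the noise by the initial gap. Since $a_k\le\|y_k\|+\|y_{k-1}\|+r_k$ and $P_k\le\|y_k\|$, (9) gives
$$(n-1)B^2\le\sum_{k=2}^nE_k\le C\gamma\Delta+CZ/q\le C\gamma\Delta+CnB^2/C_*.$$
For large $C_*$ this implies $nB^2\le C\gamma\Delta$. Consequently,
$$Z\le Cq^2\gamma\Delta,\qquad\sum_{k=1}^{n+1}A_k\le C\gamma\Delta.\tag{27}$$
From $d_2=-y_1$, $\|H_2\|\le\gamma L$ and $\|\nabla f(x^1)\|^2\le2L\Delta$, we also get
$$E_2\le C\gamma L(\gamma^2L\Delta+Z)\le C(\gamma L)^2\gamma\Delta.$$

Next we bound the length of the path. If $k$ is reliable, (16) and (7) give
$$\mu u_k^2\le2\varepsilon_{k+1}u_k^2\le4(A_k+A_{k+1}).$$
Otherwise $u_k\le100r_k/q$. By (27), $\sum_{k=1}^nu_k^2\le C\gamma\Delta/\mu$. The Cauchy–Schwarz inequality and $q\le\lambda$ then give
$$\sum_{k=1}^n\eta_k\le\frac M\nu\sum_{k=1}^nu_k+\frac{2\sqrt{nZ}}B\le C\sqrt{\lambda n\Lambda}+\frac{2\lambda n}{\sqrt{C_*}}.$$
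Lemma 4 with $m=2$ yields
$$B^2\le E_n\le CE_2\exp\Big(-c\lambda n+C\sqrt{\lambda n\Lambda}+\frac{C\lambda n}{\sqrt{C_*}}\Big).$$
Take $C_*$ large and apply Young's inequality to the middle term. This proves (26).

Now apply (15) at an index attaining $B^2$, and then (8) from that index to $n$. On every sample path,
$$\Phi_n\le\frac{CB^2}{q^2}+\frac Cq\sum_{k=1}^n\rho^{n-k}\|e_k\|^2.$$
Insert (26) and take expectations, using $\mathbb EZ\le(n+2)\gamma^2\sigma^2$:
$$\mathbb E\Phi_n\le C\kappa^2\gamma\Delta\,e^{C\Lambda-c\lambda n}+C\gamma^2\sigma^2/q^4.$$
Finally, (10) applied from $n$ to $K$ gives
$$\mathbb E\Phi_K\le C\kappa^2\gamma\Delta\,e^{C\Lambda-c\lambda K}+\frac{C\gamma^2\sigma^2}{q}\big(1+q^{-3}e^{-cqK}\big).$$
Dividing by $2\gamma$ completes the proof. ∎

## Appendix D. Proof of Theorem 2

Part (a) is (10) with $m=1$, divided by $2\gamma$.

For (b), take $H_k=\gamma\nabla^2f(x^*)$ for every $k$. By (8), $\Phi_k\to0$ and $\Phi_k\le C\Phi_m$ for $k\ge m$. Smoothness gives $E_k\le C\Phi_k$. Both $x^k$ and $x^{k-1}$ lie within $C\sqrt{\Phi_k/q}$ of $x^*$. Since $\nabla f$ is differentiable at $x^*$, it follows that $r_k=o(\sqrt{\Phi_k})$.

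Fix $n\ge1$. For a given $m$, let $B^2$ be the minimum of $E_k$ over $[m+1,m+n+1]$. If $m$ is large and $B^2>e^{-\lambda n}\Phi_m$, then $\sum_{k=m}^{m+n+1}\eta_k\le1$, and Lemma 4 gives $B^2\le Ce^{-c\lambda n}\Phi_m$. Taking $c\le1$, the same bound holds in the remaining case too. By (15) and (8),
$$\Phi_{m+n+1}\le Cq^{-2}e^{-c\lambda n}\Phi_m\qquad\text{for all large }m.$$
Therefore $\limsup_k\Phi_k^{1/k}\le(Cq^{-2}e^{-c\lambda n})^{1/(n+1)}$. Let $n\to\infty$ and use $q\|x^k-x^*\|^2\le\Phi_k$. ∎

## Appendix E. Proof of Theorem 3

Put $p=1/N\le\delta^2/100$. Then $g^k=x^k+p-b_k$, where the $b_k$ are independent Bernoulli variables with mean $p$. With $h_k=-d_k/\gamma$, we have $h_1=0$ and $h_{k+1}=\beta_kh_k+g^k$.

*Boundedness.* Suppose that $|x^j|\le2$ for $j\le k$. Then $|g^j|\le3$ and $|d_{j+1}|\le3\gamma/\delta$ for $j\le k$. If $x^{k+1}>1$, let $i\le k$ be the last index with $x^i\le1$. For $i<j\le k$ we have $g^j>0$, so $d_{j+1}^+\le(1-\delta)d_j^+$. Hence $x^{k+1}\le1+3\gamma/\delta^2\le2$. The lower bound is proved in the same way. Thus $|x^k|\le2$ and $|g^k|\le3$ for all $k$.

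*A balance condition.* The total weight eventually given to $g^j$ is
$$W_j=1+\beta_{j+1}+\beta_{j+1}\beta_{j+2}+\cdots\in[1,1/\delta].$$
Unrolling the recursion for $h_k$ gives
$$\Big|\sum_{j=1}^Kg^jW_j+\frac{x^{K+1}}\gamma\Big|\le\frac3{\delta^2}.$$
So the partial sums of $\mathbb E[g^jW_j]$ are bounded, and $\liminf_j\mathbb E[g^jW_j]\le0$. On the other hand,
$$\mathbb E[g^jW_j]\ge-\frac{\mathbb E|x^j|}\delta+p\big(\mathbb EW_j-\mathbb E[W_j\mid b_j=1]\big).\tag{28}$$
Below, $j\ge2$ and $X=\limsup_k\mathbb E|x^k|$.

*A typical gradient has large weight.* If $b_i=b_{i-1}$ with $i\ge2$, then
$$\beta_{i+1}\ge\min\{1-\delta,(1-\sqrt\gamma)^2\}\ge0.8.$$
With probability at least $1-5p$, we have $b_{j-1}=\dots=b_{j+3}=0$. Hence
$$\mathbb EW_j\ge(1-5p)\sum_{l=0}^40.8^l\ge3.3.$$

*A rare gradient has small weight.* Let $\omega_j=\beta_jh_j+x^j+p$, which depends only on $b_1,\dots,b_{j-1}$. Since
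$$|\omega_j|\le|x^j|+p+\sum_{i<j}(1-\delta)^{j-i}\big(|x^i|+|p-b_i|\big),$$
we have $\limsup_j\mathbb E|\omega_j|\le(X+2p)/\delta$.

If $b_j=1$, $b_{j+1}=0$ and $|\omega_j|\le1/2$, then $h_{j+1}=\omega_j-1$ and $s_{j+1}^2=(1-\omega_j)^{-1}+\gamma$. In that case
$$\beta_{j+2}\le(1-s_{j+1})^2\le|1-s_{j+1}^2|\le2|\omega_j|+\gamma.$$
As $\beta_{j+2}\le1$, the bound $\beta_{j+2}\le2|\omega_j|+\gamma+b_{j+1}$ holds on the whole event $\{b_j=1\}$. Using $W_j\le2+\beta_{j+2}/\delta$, we obtain
$$\limsup_j\mathbb E[W_j\mid b_j=1]\le2+\frac{2X+4p}{\delta^2}+\frac{\gamma+p}\delta\le2.1+\frac{2X}{\delta^2}.$$

Substituting both weight estimates into (28) gives
$$0\ge1.2p-X\Big(\frac1\delta+\frac{2p}{\delta^2}\Big)\ge1.2p-\frac{1.002X}\delta.$$
Therefore $X\ge p\delta=\delta/N$. ∎
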